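# The Complexity of Local Mixed Equilibria in Continuous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The double oracle algorithm solves continuous zero-sum games when global best responses are available. With gradient oracles, the natural target is a local equilibrium: a pair of mixed strategies on which neither player can improve near its own support. We determine the complexity of finding one in smooth two-player zero-sum games on cubes of dimensions $m$ and $n$, with supports of at most $\min(m,n)+1$ points. If the accuracy $\epsilon$ is written in binary, the problem is complete for PPAD ∩ CPLS, where CPLS is coloured polynomial local search. In the black-box model this class lies strictly between CLS, which captures gradient descent, and PPAD, which captures pure local equilibria. If $1/\epsilon$ is written in unary, the problem belongs to CLS. It is then still UEOPL-hard, even without a bound on the supports. The upper bounds come from a regularized double oracle algorithm with backtracking.

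## 1 Introduction

Strategy generation methods replace a large game by a sequence of small subgames. The best known is the double oracle algorithm (McMahan, Gordon, and Blum 2003). Adam et al. (2021) proved its convergence in zero-sum games with compact strategy sets and continuous utilities, and asked about its speed. Each of its iterations requires two global best responses.

In high dimension a global best response is already intractable, so implementations use local solvers instead (Oliehoek et al. 2018; Kroupa and Votroubek 2021). A method based on gradient steps can certify only that no profitable deviation exists near the strategies in use. We ask how hard it is to reach such a profile by any algorithm.

Two neighbouring problems are well understood. For a single player, finding a stationary point is complete for CLS = PPAD ∩ PLS (Fearnley et al. 2023). For two players restricted to pure strategies it is PPAD-complete, even at inverse-polynomial accuracy. This was shown for coupled constraints by Daskalakis, Skoulakis, and Zampetakis (2021), and for products of cubes by Bernasconi and Castiglioni (2026). Bernasconi et al. (2026a, 2026b) added an exponential query lower bound and hardness for quadratic utilities. These lower bounds for games do not cover mixed strategies, which are what a double oracle method returns.

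We study smooth games on $[0,1]^m\times[0,1]^n$ and allow supports of size $\min(m,n)+1$, the bound suggested by Carathéodory's theorem. The middle column of the table contains our results.

| Accuracy | One player | Mixed strategies | Pure strategies |
|---|---|---|---|
| $\epsilon$ in binary | CLS-complete | **(PPAD ∩ CPLS)-complete** | PPAD-complete |
| $1/\epsilon$ in unary | polynomial time | **in CLS, UEOPL-hard** | PPAD-complete |

The main result is the completeness theorem (Theorem 4.1). The class CPLS was introduced in the study of bounded arithmetic (Krajíček, Skelley, and Thapen 2007). Known lower bounds in proof complexity place PPAD ∩ CPLS strictly between CLS and PPAD in the black-box model (Appendix C). In that model, at high accuracy, randomization makes local min-max optimization strictly easier but leaves it strictly harder than minimization.

At inverse-polynomial accuracy the problem does reduce to high-accuracy minimization (Theorem 3.1). A polynomial-time algorithm in this regime would still solve simple stochastic games and P-matrix linear complementarity problems, whatever support sizes it used (Theorem 4.2).

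The closest earlier characterization is due to Pudlák and Thapen (2012). They describe CPLS and higher classes by alternating minima and maxima in sequential games, with improvement functions supplied in the input. In our problem the players move simultaneously, may randomize, and follow only gradients.

Several of our tools are known. The algorithm uses the models of proximal bundle methods (Hare and Sagastizábal 2010) and the Moreau envelope of the maximum function (Jin, Netrapalli, and Jordan 2020). Recursion stacks were used to prove membership in PLS by Harsha, Mitropolsky, and Rosen (2023). As in Fearnley et al. (2023), our main reduction starts from two problems at once. The second reduction uses binary checkpoints along a line (compare Hubáček and Yogev 2020) and flat thresholds that hide coordinates (compare Carmon et al. 2020).

## 2 Basic Notions

This section defines local equilibria and the search problems used in the reductions. All norms are Euclidean unless marked otherwise.

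### 2.1 Local Equilibria

A *smooth game* has strategy sets $X=[0,1]^m$ and $Y=[0,1]^n$ and a differentiable utility $u$ such that $|u|\le1$, $\|\nabla u\|\le1$, and $\nabla u$ is 1-Lipschitz. Player 1 maximizes $u$ and Player 2 minimizes it. Mixed strategies $p,q$ are finitely supported, and their support points are called *atoms*. The expected utility is $U(p,q)$.

Let $0<\epsilon\le1$. A profile $(p,q)$ is a *local $\epsilon$-equilibrium* if, for all $x\in X$ and $y\in Y$,

$$
U(x,q)-\operatorname{dist}(x,\operatorname{spt}p)^2-\epsilon\;\le\;U(p,q)\;\le\;U(p,y)+\operatorname{dist}(y,\operatorname{spt}q)^2+\epsilon .
$$

Equivalently, for every $\delta\ge0$ it is an $(\epsilon+\delta^2)$-equilibrium of the subgame formed by the closed $\delta$-neighbourhoods of the supports.

Our lower bounds use only the first-order consequence of this definition. Put

$$
g_1(x)=\max_{x'\in X}\langle\nabla_xU(x,q),x'-x\rangle,\qquad g_2(y)=\max_{y'\in Y}\langle\nabla_yU(p,y),y-y'\rangle .
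$$

The profile is *$\gamma$-stationary* if $g_1\le\gamma$ on $\operatorname{spt}p$ and $g_2\le\gamma$ on $\operatorname{spt}q$. The next proposition is proved in Appendix A.

**Proposition 2.1.** *Let $d=\max(m,n)$. By deleting atoms and renormalizing, a local $\epsilon$-equilibrium can be turned in polynomial time into a $7d\epsilon^{1/4}$-stationary profile.*

### 2.2 Search Problems

An instance of **Local Equilibrium** consists of $m$ and $n$ in unary, a rational $\epsilon$, and a machine with a polynomial time bound that returns the rational values of $u$ and $\nabla u$ at rational points. The game is promised to be smooth. The task is to find a local $\epsilon$-equilibrium in which each support has at most $\min(m,n)+1$ points. Reductions from this problem need to be correct only under the promise.

An instance of **Brouwer** is a circuit assigning signs $\lambda_1,\lambda_2\in\{\pm1\}$ to the points $z$ of the grid $\{0,1/G,\dots,1\}^2$, with $G$ in binary. It satisfies $\lambda_j=1$ if $z_j=0$ and $\lambda_j=-1$ if $z_j=1$. A solution is a cell on whose corners neither sign is constant. Taking the signs of the displacement reduces approximate fixed points of Lipschitz self-maps of the square to this problem. It is therefore PPAD-hard (Chen and Deng 2009).

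We use the layered form of **Coloured Local Search** (Thapen 2016). There are $N$ layers, with $N$ in binary. Nodes and colours are $k$-bit strings. Circuits specify successor maps $S_1,\dots,S_{N-1}$, membership in the colour set $\Gamma_i(v)$ of node $v$ in layer $i$, and a designated colour $e(v)$. A solution is any of the following:

- **(C1)** a colour $c\in\Gamma_1(0)$;
- **(C2)** a triple $(i,v,c)$ with $c\in\Gamma_{i+1}(S_i(v))\setminus\Gamma_i(v)$;
- **(C3)** a node $v$ with $e(v)\notin\Gamma_N(v)$.

A solution exists: follow the path from $0$ to layer $N$, and trace the designated colour of its last node backwards. CPLS is the class of search problems reducible to this one. It contains PLS.

An instance of **Unique Line** consists of circuits $S\colon\{0,1\}^k\to\{0,1\}^k$ and $\phi\colon\{0,1\}^k\to\mathbb N$. A string $v$ is a *vertex* if $S(v)\ne v$, and $\phi(v)$ is its *potential*. The string $0$ is a vertex of potential $0$. A solution is either a vertex $v$ such that $S(v)$ is not a vertex of potential $\phi(v)+1$, or two distinct vertices of equal potential. This is the problem UniqueForwardEOPL+1 of Fearnley et al. (2020), whose reductions show that it is UEOPL-complete. They also place simple stochastic games and P-matrix linear complementarity in UEOPL.

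## 3 Local Double Oracle Algorithm

Exchanging the players if necessary, assume $n\le m$. Put

$$
\tau=\epsilon/60,\qquad \mu=\epsilon^2/(288n).
$$

Fix dyadic grids in $X$ and $Y$, with polynomially many bits per point, such that rounding $w\mapsto[w]$ moves a point by at most $\tau/(2n)$.

The oracle of Player 1 is one projected gradient step. Against $y$, it maps $x$ to $x^+=\Pi_X(x+\nabla_xu(x,y))$. This point maximizes the function

$$
x'\mapsto u(x,y)+\langle\nabla_xu(x,y),x'-x\rangle-\tfrac12\|x'-x\|^2,
$$

which lies between $u(x',y)-\|x'-x\|^2$ and $u(x',y)$. Hence

$$
u(x',y)\le u(x^+,y)+\|x'-x\|^2\qquad\text{for all }x'\in X. \tag{1}
$$

A *cut* is a pair $c=(x,a)$ of grid points of $X$ and $Y$. It represents the strategy $x$ by the lower estimate

$$
\ell_c(w)=u(x,a)+\langle\nabla_yu(x,a),w-a\rangle-\tfrac12\|w-a\|^2\le u(x,w).
$$

For a finite nonempty set $C$ of cuts and a centre $y\in Y$, consider the subgame on $C\times Y$ with utility $\ell_c(w)+\|w-y\|^2$. Its value is

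$$
V(C,y)=\min_{w\in Y}\max_{c\in C}\bigl(\ell_c(w)+\|w-y\|^2\bigr)\in[-3n,1].
$$

The utility is strongly convex in $w$. The subgame therefore has an equilibrium $(\pi,z)$ in which $z=z(C,y)$ is pure and unique. Write $\ell_\pi=\sum_c\pi(c)\ell_c$, and let $p$ be the distribution of the first component of a cut under $\pi$.

All cuts have the same quadratic part, so the subgame is a convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). By Carathéodory's theorem, applied to the gradients of the active cuts at $z$, we may take $|\operatorname{spt}\pi|\le n+1$. We fix a deterministic routine that does so. *Pruning* $C$ to $\operatorname{spt}\pi$ preserves the value. A *bundle* is a nonempty set of at most $n+1$ cuts.

The pair $(C,y)$ is *improvable* if the oracle step against $z$ gives $u(x^+,z)>\ell_\pi(z)+\epsilon/2$ for some $x\in\operatorname{spt}p$. The next lemma is proved in Appendix A.

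**Lemma 3.1.** *Let $C,C'$ be bundles and let $z=z(C,y)$.*

1. *If $(C,y)$ is improvable, adding the cut $([x^+],[z])$ increases $V(C,y)$ by at least $\mu$.*
2. *If $(C,y)$ is not improvable and $\|z-y\|^2\le\epsilon/4$, then $(p,\delta_z)$ is a local $\epsilon$-equilibrium.*
3. *If $\|z-y\|^2>\epsilon/4$ and $V(C',[z])>V(C,y)-\tau$, then $V(C\cup C',y)\ge V(C,y)+\tau$.*

Item 3 compensates for the lack of global responses. If Player 2 moves from $y$ to $z$ and the value fails to drop, then the strategies discovered at $z$ give Player 1 a better guarantee back at $y$. Algorithm 3.1 keeps a stack of centres so that it can return there.

> **Algorithm 3.1** (Local Double Oracle Algorithm)
>
> **Input:** a smooth game and $\epsilon\in(0,1]$.
>
> Maintain a stack $(y_0,C_0),\dots,(y_k,C_k)$, and write $V_i=V(C_i,y_i)$ and $z_i=z(C_i,y_i)$. Start with $k=0$, $y_0=0$ and $C_0=\{(0,0)\}$. Repeatedly apply the first applicable rule.
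>
> 1. *Merge.* If $k\ge1$ and $V_k>V_{k-1}-\tau$, replace $C_{k-1}$ by $C_{k-1}\cup C_k$, prune it, and delete the top entry.
> 2. *Improve.* If $(C_k,y_k)$ is improvable, add the cut of Lemma 3.1(1) and prune.
> 3. *Stop.* If $\|z_k-y_k\|^2\le\epsilon/4$, return the profile $(p,\delta_{z_k})$ of the top entry.
> 4. *Push.* Append the centre $[z_k]$ with the bundle $\{(0,[z_k])\}$.

**Theorem 3.1.** *Consider Local Equilibrium in smooth games.*

1. *Algorithm 3.1 solves it in time $2^{O(1/\epsilon)}$ times a polynomial in the input size.*
2. *If $1/\epsilon$ is written in unary, it belongs to CLS.*
3. *If $\epsilon$ is written in binary, it belongs to PPAD ∩ CPLS.*

*Proof.* Consider the Lipschitz map

$$
(x,y)\mapsto\bigl(\Pi_X(x+\nabla_xu(x,y)),\ \Pi_Y(y-\nabla_yu(x,y))\bigr).
$$

By (1) and its analogue for Player 2, a point moved by at most $\epsilon$ is a pure local $\epsilon$-equilibrium. Finding an approximate fixed point of a polynomial-time computable Lipschitz map is in PPAD (Etessami and Yannakakis 2010). This gives membership in PPAD for both encodings of $\epsilon$.

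*Item 1.* A new entry has value at least $-3/2$, and the value of an entry never decreases. Every stack produced by the algorithm thus satisfies:

- $-3/2\le V_i\le1$ for $i\le k$;
- $y_{i+1}=[z_i]$ and $\|z_i-y_i\|^2>\epsilon/4$ for $i<k$;
- $V_i\le V_{i-1}-\tau$ for $1\le i<k$.

Call any stack of grid centres and bundles with these properties *valid*. A valid stack has $O(1/\epsilon)$ entries, and every rule preserves validity. By Lemma 3.1, a merge raises $V_{k-1}$ by at least $\tau$, an improvement raises $V_k$ by at least $\mu$, and the returned profile is a solution.

Just before a push, the integers $\lfloor V_i/\tau\rfloor$ form a strictly decreasing sequence in a range of size $O(1/\epsilon)$. There are $2^{O(1/\epsilon)}$ such sequences. From one push to the next the sequence increases lexicographically. Indeed, without an intervening merge it is extended, and otherwise its first modified entry increases. This bounds the number of pushes, and hence of merges. At most $3/\mu$ improvements occur consecutively, and each step takes polynomial time.

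*Item 2.* Valid stacks now have polynomial size and are recognizable in polynomial time. Pad the sequence of positive integers $\lfloor(V_i+2)/\mu\rfloor$ with zeros to a fixed length, and read it as a number in base $\lceil3/\mu\rceil+1$. Every merge, improvement and push increases this number. We obtain a PLS instance whose local optima are stacks at which the algorithm stops. The claim follows from CLS = PPAD ∩ PLS.

*Item 3.* The stack may now be exponentially long. We replace it by an exhaustive search for the best bundle at each centre. Colours will be counterexamples to the claim that this search was carried out correctly.

List the bundles as $B_1,\dots,B_Z$ by enumerating all $(n+1)$-tuples of cuts. A *state* is a tuple $(y,C;y',C',t)$ with grid points $y,y'$, bundles $C,C'$, and $0\le t\le Z$. We require $y'=[z(C,y)]$ and $\|z(C,y)-y\|^2>\epsilon/4$. We also allow states in which $(y,C)$ is absent. A state has the colour $(w,j)$ if

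$$
\bigl(w=y\ \text{ and }\ V(B_j,y)>V(C,y)\bigr)\quad\text{or}\quad\bigl(w=y',\ j\le t\ \text{ and }\ V(B_j,y')>V(C',y')\bigr).
$$

The initial state has $(y,C)$ absent and $(y',C',t)=(0,B_1,0)$. It has no colours.

If $t<Z$, the successor state increments $t$, and replaces $C'$ by $B_{t+1}$ if that bundle has a larger value at $y'$. If $t=Z$, use the first applicable case.

- (a) If $(y,C)$ is present and $V(C',y')>V(C,y)-\tau$, halt. Lemma 3.1(3) and pruning give a colour $(y,j)$ of this state.
- (b) If $(C',y')$ is improvable, halt. Lemma 3.1(1) and pruning give a colour $(y',j)$ of this state.
- (c) If $\|z(C',y')-y'\|^2\le\epsilon/4$, halt. Lemma 3.1(2) gives a local $\epsilon$-equilibrium.
- (d) Otherwise the successor is $(y',C';[z(C',y')],B_1,0)$.

Every colour of a successor is a colour of its predecessor. Define the rank of a state as

$$
(Z+1)\left\lfloor\frac{1+\tau-V(C,y)}{\tau}\right\rfloor+t,
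$$

with the first term equal to zero if $(y,C)$ is absent. The rank has polynomially many bits and increases with every transition.

Choose $N$ so that $N-1$ exceeds all ranks, and encode the initial state as $0$. Let every $S_i$ be the transition map, which fixes halting states and strings that encode no state. In layer $i$, give all colours to strings that encode no state and to non-halting states of rank less than $i-1$. Every other state keeps its own colours. Let $e$ return the colour found in cases (a) and (b), and an arbitrary colour otherwise.

This instance has no solution of type (C1) or (C2). Every solution of type (C3) is a state that halts in case (c), and so yields a local $\epsilon$-equilibrium. ∎

## 4 Hard Games

We present two constructions, one for each encoding of $\epsilon$. In both we define a utility $f$ on a product of boxes and show that every $\gamma$-stationary profile with the permitted support sizes solves the given problem.

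This suffices by Proposition 2.1. Let $R_0\ge1$ bound the side lengths, $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. Rescale the boxes to unit cubes, divide $f$ by $R_0^3$, and take

$$
\epsilon=\bigl(\gamma/(7dR_0^3)\bigr)^4. \tag{2}
$$

Appendix B bounds $R_0$ and shows that both utilities can be evaluated in polynomial time.

Throughout, $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It satisfies

$$
0\le\sigma'\le\min\{3/2,\ 6\sqrt\sigma,\ 6\sqrt{1-\sigma}\},\qquad \sigma(t)\le2t\ \text{ for }t\ge0. \tag{3}
$$

### 4.1 High Accuracy

**Theorem 4.1.** *Local Equilibrium with $\epsilon$ in binary is complete for PPAD ∩ CPLS. For every fixed polynomial $s(n)\ge n+1$, hardness persists on games with $m=4s(n)$ when Player 2 may use $s(n)$ atoms and Player 1 any finite number.*

The construction uses a *motor*, which is a game with a periodic clock controlled by Player 2. As the clock advances, Player 2 carries a node through the layers of a Coloured Local Search instance. Player 1 holds colours, encoded as roots of a polynomial. Advancing is profitable because the node acquires no new colours.

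Restarting the clock would be costly unless Player 1 holds the designated colour of the final node. But that is exactly what a stationary Player 1 does. So the clock cannot stop unless a solution is exposed. Four motors then push a point in the directions prescribed by a Brouwer instance.

*Proof.* Membership is Theorem 3.1. For hardness it is enough to take an instance of Brouwer and an instance of Coloured Local Search, and to recover a solution of either. Put $n=8k+2$ and $s=s(n)$. Identify colours with integers in $[0,2^k)$.

*Step 1: smoothing the instance.* For $\xi\in\Xi=[-2^{ks},2^{ks}]^s$, let

$$
P_\xi(c)=c^s+\xi_{s-1}c^{s-1}+\dots+\xi_0 .
$$

Any $s$ colours are the roots of some $P_\xi$ with $\xi\in\Xi$. Call a colour $c$ *held by* $\xi$ if $|P_\xi(c)|<1$. The held colours can be listed in polynomial time (Appendix B).

For $a\in[0,1]^k$, let $\hat a$ be a nearest vertex of the cube, and put

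$$
\chi_r(a)=\prod_{l=1}^k\sigma\bigl(r-10|a_l-\hat a_l|\bigr),\qquad r=2,3.
$$

Then $\chi_2(a)=1$ if $\|a-\hat a\|_\infty\le1/10$, and $\chi_3(a)=1$ whenever $\chi_2(a)>0$. Both functions vanish near the points where $\hat a$ is ambiguous.

Let $S_N$ be the identity. For $1\le i\le N$, define

$$
F_i(a)=\chi_3(a)S_i(\hat a),\qquad H_i(\xi,a)=\chi_2(a)\prod_{c\in\Gamma_i(\hat a)}\sigma\bigl(P_\xi(c)^2\bigr).
$$

Complete these sequences by

$$
F_0=F_{N+1}=0,\qquad H_0=1,\qquad H_{N+1}(\xi,a)=2\chi_2(a)P_\xi(e(\hat a))^2,\qquad H_{N+2}=0 .
$$

We claim that, for $0\le i\le N$,

$$
\|b-F_i(a)\|\le1/10\quad\Longrightarrow\quad H_{i+1}(\xi,b)\ge H_i(\xi,a), \tag{4}
$$

unless $(i,\xi,a)$ yields a solution in polynomial time.

All $H_i$ are nonnegative, so we may assume $H_i(\xi,a)>0$. Then $F_i(a)$ is a vertex of the cube, $\hat b=F_i(a)$ and $\chi_2(b)=1$. For $i=0$, failure of (4) gives a held colour in $\Gamma_1(0)$, which is (C1). For $1\le i<N$, it gives a held colour in $\Gamma_{i+1}(\hat b)\setminus\Gamma_i(\hat a)$, which is (C2). For $i=N$, either $\hat a$ satisfies (C3), or (3) gives

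$$
H_N(\xi,a)\le\sigma\bigl(P_\xi(e(\hat a))^2\bigr)\le H_{N+1}(\xi,b).
$$

*Step 2: the motor.* Put $T=N+2$ and

$$
\alpha(t)=\sigma(3t-1),\qquad \kappa(t)=\sigma(3t)\,\sigma(3-3t).
$$

Let $L$ bound the Lipschitz constants of all $H_i$ in their second argument, and put $K=50(1+TLk)$.

Player 2 controls two registers $r=(r^0,r^1)\in[0,1]^{2k}$. Write a clock value $\theta\in[0,T)$ as $i+t$, with $i$ an integer and $0\le t<1$. Let $a=r^{i\bmod2}$, and let $b$ be the other register. Define

$$
W(\xi,\theta,r)=-\theta-T\bigl[(1-\alpha(t))H_i(\xi,a)+\alpha(t)H_{i+1}(\xi,b)\bigr]+K\kappa(t)\|b-F_i(a)\|^2 .
$$

Values and gradients match at integer values of $\theta$. They also match at $\theta=0$ and $\theta=T$, where the value is $-T$. Thus $W$ extends to a $T$-periodic function of $\theta$ with a Lipschitz gradient. Its clock derivative is

$$
\partial_\theta W=-1-T\alpha'(t)\bigl(H_{i+1}(\xi,b)-H_i(\xi,a)\bigr)+K\kappa'(t)\|b-F_i(a)\|^2 . \tag{5}
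$$

*Step 3: the game.* Extend the Brouwer signs $\lambda_j$ to $[0,1]^2$ by bilinear interpolation in each cell, after applying $\sigma$ to both local coordinates. Put $\rho_{j\pm}=\sigma(\pm\lambda_j)$. These weights have two properties.

- If $z$ lies in no solution cell, one of the four weights equals $1$.
- If $\rho_{j\pm}(z)>0$, then $\rho_{j\mp}(z)=0$, and $z_j$ can move by $1/(2G)$ in the direction $\pm$ without leaving $[0,1]$.

The second property follows from the boundary conditions on the signs.

Player 1 chooses $x=(\xi^{j\pm})\in\Xi^4$. Player 2 chooses $y=(z,(r^{j\pm}))\in[0,1]^{n}$. The utility is

$$
f(x,y)=\sum_{j=1,2}\ \sum_{\pm}\rho_{j\pm}(z)\,W\bigl(\xi^{j\pm},\pm\omega z_j,r^{j\pm}\bigr).
$$

To fix $\omega$, let $B$ be an integer of polynomial bit length that bounds $|W|$, $\|\nabla W\|$, $\|\nabla\rho_{j\pm}\|$, $TH_{N+1}$, $\operatorname{diam}\Xi$, $Kk$, $s$ and $G$. None of these quantities depends on $\omega$. Put

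$$
\delta=10^{-4}B^{-4},\qquad \omega=10B^2/\delta,\qquad \gamma=\delta^2 .
$$

Let $(p,q)$ be $\gamma$-stationary with $|\operatorname{spt}q|\le s$. Inspect the cells containing the points $z$ of the atoms of $q$. Also test (4) for every motor and every pair of atoms. Suppose that no solution is found. We derive a contradiction.

Choose an atom $y^\circ$ with $q(y^\circ)\ge1/s$. Fix a motor whose weight $\rho$ equals $1$ at $y^\circ$, and drop its indices. A bar denotes averaging over $p$. Call an atom of $q$ *engaged* if $\rho(z)\ge\delta$.

*Step 4: stationarity of Player 2.* Consider an engaged atom. Move $z_j$ by $1/(2G)$ in the direction of the motor. The derivatives of the four weights contribute at most $4B^2$ to the derivative in $z_j$, so stationarity gives

$$
\omega\rho(z)\,\partial_\theta\overline W\ge-2G\gamma-4B^2\ge-5B^2 .
$$

Moving $b$ to $F_i(a)$ is also feasible. Dividing both inequalities by $\rho(z)\ge\delta$, we obtain

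$$
\partial_\theta\overline W\ge-\tfrac12,\qquad \langle\nabla_b\overline W,\ b-F_i(a)\rangle\le\delta . \tag{6}
$$

Write $\Delta=\|b-F_i(a)\|^2\le k$. There are three cases.

If $t\ge2/3$, then $\alpha'=0$ and $\kappa'\le0$. By (5) we have $\partial_\theta\overline W\le-1$, contrary to (6).

If $t\le1/3$, then $\alpha=\alpha'=0$ and $b$ occurs only in the last term of $W$. The second inequality in (6) reads $2K\kappa\Delta\le\delta$. By (3),

$$
K\kappa'\Delta\le18\sqrt{K\kappa\Delta}\,\sqrt{K\Delta}\le18\sqrt{\delta B}<\tfrac12 .
$$

Again (5) contradicts (6).

If $1/3<t<2/3$, then $\kappa=1$ and $\kappa'=0$. Now (6) gives $2K\Delta\le\delta+TL\sqrt k$, so $\Delta\le1/100$. For $i\le N$, (4) and (5) imply $\partial_\theta\overline W\le-1$, which is impossible.

Hence every engaged atom has $i=N+1$ and $1/3<t<2/3$. By (5) and (6), it satisfies

$$
T\alpha'(t)\,\overline H_{N+1}(a)\ge\tfrac12 . \tag{7}
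$$

*Step 5: stationarity of Player 1.* At an engaged atom, the part of $W$ that depends on $\xi$ is the concave function

$$
-2T(1-\alpha(t))\,\chi_2(a)\,P_\xi(e(\hat a))^2 .
$$

There are at most $s$ engaged atoms. Choose $\xi^*\in\Xi$ such that $P_{\xi^*}$ vanishes at all their colours $e(\hat a)$.

Fix any atom of $p$, and consider moving its block $\xi$ to $\xi^*$. Since $P_\xi$ is affine in $\xi$, every engaged atom gives

$$
\langle\nabla_\xi W,\ \xi^*-\xi\rangle=2T(1-\alpha(t))H_{N+1}(\xi,a)\ge0 .
$$

The other atoms of $q$ have $\rho<\delta$, so together they contribute at least $-\delta B^2$ to the directional derivative of the expected utility. Among the engaged atoms keep only $y^\circ$, and let $t$ and $a$ refer to it. Stationarity yields

$$
\frac2s\,T(1-\alpha(t))H_{N+1}(\xi,a)\le\gamma+\delta B^2\le2\delta B^2 .
$$

Using (3), $s\le B$ and $TH_{N+1}\le B$, we get

$$
T\alpha'(t)H_{N+1}(\xi,a)\le18\sqrt{\delta B^3}\,\sqrt B=0.18 .
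$$

Averaging over $p$ contradicts (7). ∎

### 4.2 Inverse-Polynomial Accuracy

The motor has an exponentially long period, so it needs exponentially small $\epsilon$. At lower accuracy we use a different game, in which the players race along a line and each can copy the checkpoints of the other.

**Theorem 4.2.** *Local Equilibrium with $1/\epsilon$ in unary is UEOPL-hard. This remains true if both players may use any finite number of atoms.*

*Proof.* Take an instance of Unique Line, and choose $D$ with $\phi<2^{D-2}$. Put

$$
\kappa_1=16D,\qquad \kappa_2=24D(D+1)\kappa_1,\qquad A=7D^2\kappa_2,\qquad R=2A .
$$

*Step 1: the game.* Let $Q$ be the least power of $4$ exceeding $4096kR^6$. Read $v\in\{0,1\}^k$ as a polynomial of degree less than $k$ over $\mathbb F_Q$. Let $\mathbf c_v\in\mathbb R^{Q\times Q}$ be the indicator of its graph, divided by $\sqrt Q$. These are unit vectors whose pairwise inner products lie in $[0,k/Q]$. Both strategy sets are $[-R,R]^{Q\times Q}$, and we write $x_v=\langle x,\mathbf c_v\rangle$.

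Associate the following experiment with a strategy $x$.

1. Mark each vertex $v$ independently with probability $\sigma(x_v-1)$, and put $I=0$.
2. For $b=D-1,\dots,0$, *test* the number $I+2^b$. If a marked vertex has this potential, select the lexicographically first such vertex and add $2^b$ to $I$.
3. Let $\mathcal T_x$ consist of the selected vertices and the successor of the last one. If none was selected, let $\mathcal T_x=\{S(0)\}$.

An independent experiment for $y$ produces $J$ and $\mathcal T_y$.

Let $g(I,J)$ be $\operatorname{sgn}(I-J)$ times the bit length of the exclusive or of $I$ and $J$. Let $\psi$ be the odd function whose derivative is $1$ on $[0,2]$, decreases linearly to $0$ on $[2,4]$, and vanishes beyond $4$. Then $|\psi|\le3$. Put $\zeta(x)=\sigma(2-\|x\|^2/R^2)$ and

$$
\Phi(x,y)=\mathbb E\Bigl[\kappa_2\,g(I,J)+\kappa_1\sum_{v\in\mathcal T_y}\psi(x_v)-\kappa_1\sum_{v\in\mathcal T_x}\psi(y_v)\Bigr],
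$$

$$
f(x,y)=\tfrac12\|y\|^2-\tfrac12\|x\|^2+\zeta(x)\zeta(y)\Phi(x,y).
$$

The utility is antisymmetric. The quantity in square brackets has absolute value at most $2D\kappa_2$.

Let $(p,q)$ be 1-stationary. List the vertex $0$ and all vertices with positive marking probability at some atom of norm at most $2R$. Add their successors to the list. This takes time polynomial in the size of the instance and the profile (Appendix B).

Suppose that the list contains no solution. Then its members are vertices with distinct potentials, and each added successor has potential one greater than its predecessor. We derive a contradiction.

*Step 2: all atoms are interior.* Regard $\Phi$ as a function of the numbers $x_v$. Then $\nabla_x\Phi=\sum_v(\partial_v\Phi)\,\mathbf c_v$, where

$$
\partial_v\Phi=\sigma'(x_v-1)\,E_v+\kappa_1\psi'(x_v)\Pr(v\in\mathcal T_y). \tag{8}
$$

Here $E_v$ is the expected change of the square bracket when $v$ is switched from unmarked to marked in the experiment for $x$. It is zero if $v$ is not a vertex.

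We have $|E_v|\le4D\kappa_2\Pr(\phi(v)\text{ is tested})$. Only $D$ numbers are tested, and the listed potentials are distinct. For atoms of norm at most $2R$, it follows that

$$
\sum_v|\partial_v\Phi|\le6D^2\kappa_2+(D+1)\kappa_1\le A . \tag{9}
$$

The function $\zeta$ vanishes outside the ball of radius $\sqrt2R$, and $\|\nabla\zeta\|\le5/R$. At every pair of atoms, the $x$-gradient of $\zeta(x)\zeta(y)\Phi$ therefore has norm at most $A+1$. Moving an atom $x$ to the origin gives $\|x\|^2-(A+1)\|x\|\le1$, so $\|x\|\le A+2$.

The same holds for Player 2. Thus $\zeta=1$ near all atoms, and a unit step from any atom is feasible.

*Step 3: frequent checkpoints are copied.* From now on, probabilities include the choice of atoms from $p$ and $q$. For $1\le i<2^D$, let $2^b$ be the largest power of $2$ dividing $i$, and put

$$
\mathcal W_i=\{i-1,\,i,\dots,i+2^b-1\}.
$$

Call $i$ *frequent* if $\Pr(J\in\mathcal W_i)\ge1/(4D)$. The event $J\in\mathcal W_i$ puts a vertex of potential $i$ into $\mathcal T_y$. It enters as a successor if $J=i-1$, and as a selected vertex otherwise. For frequent $i$, let $v$ be the unique listed vertex of this potential. We claim that $x_v\ge2$ at every atom $x$ of $p$.

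Marking $v$ matters only when $i$ is tested. In that case it moves $I$ from $[i-2^b,i)$ to $[i,i+2^b)$. This leaves $g(I,J)$ unchanged if $J$ lies outside both intervals, and increases it by at least $1$ otherwise. The union of the intervals contains $\mathcal W_i$. The last term in the square bracket changes by at most $6(D+1)\kappa_1=\kappa_2/(4D)$. Hence the average of $E_v$ over $q$ is nonnegative.

By (8) and (9), the derivative of the expected utility at $x$ in the direction $\mathbf c_v$ is at least

$$
-x_v+4\psi'(x_v)-Ak/Q .
$$

Since $Ak/Q\le1/2$, this is at least $3/2$ whenever $x_v<2$, contrary to 1-stationarity. The claim follows, so Player 1 marks $v$ with probability one.

*Step 4: each player is ahead of the other.* Start with $t=0$. For $b=D-1,\dots,0$, add $2^b$ to $t$ if $t+2^b$ is frequent, and otherwise call $t+2^b$ *rejected*. Let $t^*$ be the result. The first number is rejected because $J<2^{D-2}$. Comparing bits from the most significant one, Step 3 gives $I\ge t^*$ with probability one.

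If $J\ge t^*$, then $J\in\mathcal W_i$ for a rejected $i$. For $J>t^*$, take the number rejected at the first bit where $J$ and $t^*$ differ. For $J=t^*$, take the last rejected number, which equals $t^*+1$. At most $D$ numbers are rejected, so $\Pr(J\ge t^*)<1/4$. Therefore $\Pr(I>J)>3/4$.

By antisymmetry, also $\Pr(J>I)>3/4$, a contradiction. The dimension and $R_0$ are polynomially bounded and $\gamma=1$, so the accuracy in (2) is inverse polynomial. ∎

## 5 Conclusions

For smooth games on cubes and supports of size $\min(m,n)+1$, computing a local equilibrium to high accuracy is complete for PPAD ∩ CPLS. Unless this class is contained in PLS, no method can solve the problem by improving an efficiently computable potential on efficiently verifiable states of polynomial size. This applies in particular to double oracle variants with a small population and such a potential. At inverse-polynomial accuracy, Algorithm 3.1 is a method of exactly this kind.

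Two questions remain open. At inverse-polynomial accuracy we have placed the problem between UEOPL and CLS but have not identified its class. At high accuracy, our reduction needs the support of Player 2 to be smaller than the dimension of Player 1. If the supports may exceed both dimensions, the problem remains in PPAD ∩ CPLS and inherits CLS-hardness from minimization, but we do not know whether it is complete for either class.

## A Proofs of Auxiliary Results

*Proof of Proposition 2.1.* Let $x$ be an atom of $p$, and let $x'$ attain $g_1(x)$. The point $x+\sqrt\epsilon\,(x'-x)$ has squared distance at most $\epsilon d$ from $x$. Smoothness and the definition of a local equilibrium give

$$
U(x,q)+\sqrt\epsilon\,g_1(x)-\tfrac12\epsilon d\le U(p,q)+\epsilon+\epsilon d .
$$

Averaging over $p$ yields $\mathbb E_pg_1\le3d\sqrt\epsilon$. The same bound holds for $\mathbb E_qg_2$.

Delete the atoms at which $g_1$ or $g_2$ exceeds $6d\epsilon^{1/4}$. Each player loses mass at most $\epsilon^{1/4}/2$. After renormalization, each expected gradient has changed by at most $\epsilon^{1/4}$. Thus $g_1$ and $g_2$ have changed by at most $\sqrt d\,\epsilon^{1/4}$. ∎

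*Proof of Lemma 3.1.* Put $V=V(C,y)$, $r=\|z-y\|$ and $h=\tau/(2n)$. For $w\in Y$, write $t=\|w-z\|$. The function $\ell_\pi(w)+\|w-y\|^2$ is 1-strongly convex and is minimized on $Y$ at $z$. Hence

$$
\ell_\pi(w)+\|w-y\|^2\ge V+\tfrac12t^2,\qquad V=\ell_\pi(z)+r^2 . \tag{10}
$$

*Item 1.* Let $c=([x^+],[z])$. Rounding costs at most $4h$, so

$$
\ell_c(z)\ge u(x^+,z)-4h\ge\ell_\pi(z)+\epsilon/4 .
$$

The difference $\ell_c-\ell_\pi$ is affine, with gradient of norm at most $2+\sqrt n\le3\sqrt n$. By (10), the strategy $(1-\beta)\pi+\beta\delta_c$ guarantees at least

$$
V+\tfrac12t^2+\beta\bigl(\epsilon/4-3\sqrt n\,t\bigr)\ge V+\beta\epsilon/4-\tfrac92n\beta^2 .
$$

For $\beta=\epsilon/(36n)$, this equals $V+\mu$.

*Item 2.* For every $x\in\operatorname{spt}p$ we have $u(x,z)\le u(x^+,z)\le\ell_\pi(z)+\epsilon/2$. Cuts are lower estimates, so

$$
\ell_\pi(z)\le U(p,z)\le\ell_\pi(z)+\epsilon/2 .
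$$

By (1), $u(x',z)\le U(p,z)+\epsilon/2+\|x'-x\|^2$ for every $x'\in X$ and every atom $x$. This is the condition for Player 1. For Player 2, (10) and $\|w-y\|\le r+t$ give

$$
U(p,w)\ge\ell_\pi(w)\ge\ell_\pi(z)-2rt-\tfrac12t^2\ge\ell_\pi(z)-2r^2-t^2\ge U(p,z)-\epsilon-t^2 .
$$

*Item 3.* Moving the centre by $h$ changes the value by at most $2\sqrt n\,h\le\tau$. Therefore $V(C',z)\ge V-2\tau$. Let $\pi'$ be optimal for $(C',z)$. Then

$$
\ell_{\pi'}(w)+\|w-y\|^2\ge V-2\tau-t^2+\|w-y\|^2\ge V-2\tau+r^2-2rt .
$$

Together with (10), this shows that $\frac45\pi+\frac15\pi'$ guarantees at least

$$
V-\tfrac25\tau+\tfrac25t^2-\tfrac25rt+\tfrac15r^2\;\ge\;V-\tfrac25\tau+\tfrac1{10}r^2\;\ge\;V+\tau .
$$

The last inequality uses $r^2>\epsilon/4=15\tau$. ∎

## B Evaluation of the Utilities

*The game of Section 4.1.* If $|P_\xi(c)|<1$, then $c$ is at distance less than $1$ from a complex root of the monic polynomial $P_\xi$. So at most $2s$ colours are held. For rational $\xi$, they can be listed in polynomial time by isolating the real roots of $P_\xi^2-1$.

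Every other colour contributes to $H_i$ a factor with value $1$ and gradient $0$. All remaining expressions are explicit piecewise polynomials. Hence $f$ and $\nabla f$ can be evaluated exactly in polynomial time.

Each $H_i$ with $1\le i\le N$ is a product of at most $2^k+k$ factors with values in $[0,1]$. On the domain, the gradients of these factors and their Lipschitz constants are bounded by $2^{O(ks)}$. The product and chain rules therefore give computable bounds $L$, $B$ and $R_0$ of polynomial bit length.

*The game of Section 4.2.* Suppose $\|x\|\le2R$. At most $16R^2Q$ entries of $x$ exceed $1/(2\sqrt Q)$; call their positions *large*. If $x_v\ge1$, the other positions contribute at most $1/2$ to $x_v$. By the Cauchy–Schwarz inequality, the graph of $v$ then contains at least $Q/(16R^2)$ large positions.

Given $M$ distinct points of $\mathbb F_Q^2$, the algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $k$ passing through more than $\sqrt{kM}$ of them. It runs in time polynomial in $k$, $M$ and $Q$. Our choice of $Q$ gives

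$$
Q/(16R^2)>\sqrt{16kR^2Q}.
$$

So all strings with $x_v\ge1$ can be listed in polynomial time, and there are polynomially many of them.

The variable $I$ equals $0$ or the potential of a listed vertex. The probability of any such value is a product of at most $D$ probabilities of test outcomes. Given $I$, the distribution of the vertex selected at each successful test is explicit in the marking probabilities. Linearity of expectation now gives $\Phi$ and its gradient in polynomial time. They are rational because $\sqrt Q$ is an integer.

Locally, $\Phi$ is multilinear in polynomially many marking probabilities. Its values at their zero-one assignments, and the derivatives of those values through $\psi$, are polynomially bounded. Thus its gradient and the Lipschitz constant of its gradient are polynomially bounded. If either strategy has norm above $2R$, the term involving $\Phi$ vanishes. Hence $R_0$ is polynomial.

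## C Black-Box Separations

We derive the strict inclusions mentioned in the introduction from known results. In the black-box model, instances are accessed by queries, and reductions are decision trees of polylogarithmic depth. Each search problem has an associated unsatisfiable formula stating that no solution exists. Reductions transfer refutations of these formulas (Buresh-Oppenheim and Morioka 2004).

The formulas for Coloured Local Search have resolution refutations of polynomial length (Thapen 2016). Every problem in black-box CPLS therefore has bounded-depth Frege refutations of quasipolynomial size. The bijective pigeonhole principle defines a problem in PPAD that has no such refutations (Pitassi, Beame, and Impagliazzo 1993; Krajíček, Pudlák, and Woods 1995). Thus PPAD is not contained in CPLS, and hence not in PLS.

A problem belongs to black-box PLS exactly when its formulas have resolution refutations of polylogarithmic width (see Göös et al. 2022). The Coloured Local Search formulas do not (Thapen 2016), and neither do the pigeonhole formulas.

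Now consider the task of solving either of two independent instances, one of each kind. It belongs to PPAD ∩ CPLS. A resolution refutation of two formulas on disjoint variables contains a refutation of one of them, so this task is not in PLS. Consequently, in the black-box model,

$$
\mathrm{CLS}\subsetneq\mathrm{PPAD}\cap\mathrm{CPLS}\subsetneq\mathrm{PPAD}.
$$
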